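# A Square-Root Law for the Training Error of Singular Perceptrons in High Dimensions

Claude

*Autonomous unpublished manuscript*

**When the teacher lies at a singularity of a multilayer perceptron, the training error is not the negative of the Bayes generalization error. The gap between them is governed by the singular fluctuation. For one hidden unit, Amari, Park, and Ozeki expressed the errors through a gaussian random field, but the dependence of the training error on the input dimension was left undetermined.**

**We determine this dependence for tanh perceptrons with $d$ gaussian inputs and any number $k\le(1-\delta)d$ of hidden units, when the teacher is the zero function. Under a smooth prior, the gap after $n$ examples is of order $\sqrt{kd}/n$, although the generalization error is $k/2n$. We obtain the exact leading constant as $d\to\infty$, uniformly in $k$. It has a pole at $k=d$ that is caused by the nonlinearity of the units. For one hidden unit, we also obtain the leading constants for the maximum likelihood estimator and for Jeffreys' prior.**

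## 1 Introduction

A perceptron with more hidden units than its teacher is a singular statistical model. The input weights of a unit cannot be identified when its output weight vanishes, and the Fisher information matrix degenerates there. In a regular model, the generalization error exceeds the training error by the number of parameters divided by the number $n$ of examples. This is the basis of AIC. It is natural to ask what replaces the number of parameters at a singularity.

Amari, Park, and Ozeki (2006) studied this question for one hidden unit of fixed gain and the zero teacher. Their theorems 2, 8, and 10 treat the maximum likelihood estimator (MLE), the uniform prior, and Jeffreys' prior. The two Bayes generalization errors are explicit. The three training errors and the generalization error of the MLE are left as expectations over a gaussian random field, and the authors note that the nonlinearity obstructs finding their dependence on the dimension.

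Watanabe (2001, 2009, 2010) developed a general theory for analytic models. The Bayes generalization and training errors are asymptotically $\lambda/n$ and $(\lambda-2\nu)/n$, where $\lambda$ is the learning coefficient and $\nu$ is the singular fluctuation. The number $2\nu$ is also the limiting mean of the penalty in the criterion WAIC. Much is known about $\lambda$ (Aoyagi & Watanabe, 2005; Aoyagi & Nagata, 2012; Kurumadani, 2026; Watanabe, 2026), and much less about $\nu$. Watanabe and Amari (2003) analyzed both errors for one linear hidden unit. Yamada and Watanabe (2011) proved $\nu=\lambda$ for quasi-regular models and conjectured that the two differ in general. Plummer (2026) interpreted $\nu$ as a response function. We know of no earlier evaluation of $\nu$ for nonlinear perceptrons with high-dimensional inputs.

Our main result, theorem 2, is the formula

$$
2\nu=(1+o(1))\,\kappa_k\sqrt d\left(1+\frac{\bar\chi}{1-\sqrt{k/d}}\right),\qquad d\to\infty, \tag{1.1}
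$$

which holds uniformly for $1\le k\le(1-\delta)d$. Here $\kappa_k\sim\sqrt k$ is an explicit constant, and $\bar\chi$ measures the nonlinearity of a unit. Theorem 8 of Amari et al. is thus made explicit and extended from one hidden unit to a number proportional to $d$. The gains are also allowed to vary.

Several ideas in the proof are borrowed. Tails of the posterior are bounded by tests, as in Ghosal, Ghosh, and van der Vaart (2000). The combination of a second moment estimate with concentration goes back to Frieze (1990) and is standard for spin glasses. Separating the linear part of an activation function is familiar from random feature models (Hu & Lu, 2023). The reduction of a linear network to one scale variable appears in Li and Sompolinsky (2021).

Section 2 introduces the model. Section 3 treats smooth priors, and section 4 treats the MLE and Jeffreys' prior. All proofs are in the appendix.

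## 2 The Singular Model and Its Gaussian Random Field

**2.1 Multilayer Perceptron.** Consider

$$
y=\sum_{i=1}^k v_i\tanh(w_i\cdot x)+\varepsilon,\qquad x\sim N(0,I_d),\quad \varepsilon\sim N(0,1), \tag{2.1}
$$

with $x$ and $\varepsilon$ independent. The teacher is $y=\varepsilon$, and $D=\{(x_j,y_j)\}_{j\le n}$ consists of independent examples.

Write $w_i=r_i\omega_i$, where $r_i$ is the gain and $\omega_i\in S^{d-1}$. Let $d\omega$ be the uniform probability on the sphere. By a *smooth prior* we mean a measure

$$
\pi(v)\,dv\prod_{i=1}^k\mu(dr_i)\,d\omega_i. \tag{2.2}
$$

Here $\pi\ge0$ is bounded, and it is continuous and positive at $0$. The probability $\mu$ is carried by a bounded interval $(0,B]$ and satisfies $\int r^{-1}\mu(dr)<\infty$.

The uniform prior of Amari et al. is the case where $k=1$, $\pi\equiv1$, and $\mu$ is a point mass. Any bounded rotation-invariant density for $w_i$ on a ball is also allowed, and then the model has all $k(d+1)$ parameters.

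**2.2 Generalization and Training Errors.** For an estimate $\hat p$ of the true conditional density $p_0$, put

$$
E_{gen}=E\log\frac{p_0(y|x)}{\hat p(y|x;D)},\qquad
E_{train}=\frac1n\sum_{j=1}^nE\log\frac{p_0(y_j|x_j)}{\hat p(y_j|x_j;D)}, \tag{2.3}
$$

where $(x,y)$ is a new example. In Bayes estimation, $\hat p$ is the predictive distribution. We always let $n\to\infty$ first and then $d\to\infty$.

**2.3 Gaussian Random Field.** Let $g$ denote a standard gaussian variable. Define

$$
h(r)=E[g\tanh(rg)],\qquad \varphi_r(u)=\frac{\tanh(ru)}{h(r)},\qquad \chi(r)=E[\varphi_r(g)^2]-1, \tag{2.4}
$$

and $\varphi_0(u)=u$. In terms of the Hermite polynomials,

$$
\varphi_r(u)=u+\sum_{p=3,5,\dots}\alpha_p(r)\frac{H_p(u)}{\sqrt{p!}},\qquad \sum_p\alpha_p(r)^2=\chi(r)\le\frac\pi2-1. \tag{2.5}
$$

The inequality is proved in the appendix. Thus $\chi(r)$ is the ratio of the nonlinear power of a unit to its linear power. Let $\tilde\mu$ be the probability proportional to $\mu(dr)/h(r)$, and put $\bar\chi=\int\chi\,d\tilde\mu$.

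With $a_i=\sqrt n\,v_ih(r_i)$, the mean output of the perceptron is $f(x)/\sqrt n$, where

$$
f(x)=\sum_{i=1}^k a_i\varphi_{r_i}(\omega_i\cdot x). \tag{2.6}
$$

Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L^2(N(0,I_d))$. Let $Y$ be the centered gaussian field with $E[Y(f)Y(f')]=(f,f')$. The limiting posterior average is

$$
\langle F\rangle=\frac1Z\int F\,e^{Y(f)-\|f\|^2/2}\,da\prod_i\tilde\mu(dr_i)\,d\omega_i, \tag{2.7}
$$

where $Z$ is the normalizing constant.

## 3 Bayes Predictive Distribution under a Smooth Prior

**3.1 Reduction to the Random Field.** We first express both errors through equation 2.7.

**Theorem 1.** *Let $d-k\ge100$. Under a smooth prior, the posterior is almost surely proper for large $n$, and*

$$
E_{gen}=\frac{k}{2n}+o\Big(\frac1n\Big),\qquad E_{train}=\frac{k/2-2\nu}{n}+o\Big(\frac1n\Big),\qquad 2\nu=E\langle\|f\|^2\rangle-k. \tag{3.1}
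$$

This is a preliminary step. Its form, with $\lambda=k/2$, is what Watanabe's theory predicts, and we do not claim it as new. We prove it because unbounded inputs and improper priors fall outside the usual hypotheses of that theory.

**3.2 Dependence on the Dimension.** Define

$$
\kappa_k=\sqrt2\;E\left[\frac{\int_0^\infty s^{k/2}e^{gs-s^2/2}\,ds}{\int_0^\infty s^{k/2-1}e^{gs-s^2/2}\,ds}\right]. \tag{3.2}
$$

**Theorem 2.** *Fix $\delta\in(0,1)$. As $d\to\infty$,*

$$
2\nu=(1+o(1))\,\kappa_k\sqrt d\left(1+\frac{\bar\chi}{1-\sqrt{k/d}}\right), \tag{3.3}
$$

*uniformly over $1\le k\le(1-\delta)d$ and over all smooth priors. Moreover, $\kappa_k/\sqrt k\to1$ as $k\to\infty$.*

The two ends of this range give the following.

**Corollary 1.** *For one hidden unit of fixed gain $\beta$ under the uniform prior,*

$$
\lim_{n\to\infty}nE_{train}=-(\kappa_1+o(1))\,\frac{E[\tanh^2(\beta g)]}{E[g\tanh(\beta g)]^2}\,\sqrt d. \tag{3.4}
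$$

*If $k/d\to\alpha\in(0,1)$, then under any smooth prior,*

$$
\frac{2\nu}{d}=\sqrt\alpha+\frac{\bar\chi\sqrt\alpha}{1-\sqrt\alpha}+o(1). \tag{3.5}
$$

The generalization error does not depend on $d$, but the apparent fit to the data improves without bound as $d$ grows. The ratio $\nu/\lambda$ is of order $\sqrt{d/k}$. The correct penalty for the training error is therefore of order $\sqrt{kd}$, while AIC uses $k(d+1)$ and the quasi-regular formula would give $k$. For fixed $\bar\chi>0$, the leading term in equation 3.5 diverges as $\alpha\to1$.

The proof shows that the posterior is determined, to the accuracy we need, by the linear part of $f$. The nonlinear part is almost undetectable in the data, although it contributes to $\|f\|^2$ at leading order. As $k$ approaches $d$, large output weights can nearly cancel in the linear part but not in the nonlinear part. This produces the pole.

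## 4 Other Estimators for One Hidden Unit

We now take the model of Amari et al., with $k=1$ and fixed gain $\beta$. Its parameter $(v,\omega)\in\mathbb R\times S^{d-1}$ has dimension $d$. For standard gaussians $g,g'$ with correlation $q$, put

$$
\Gamma(q)=\frac{E[\tanh(\beta g)\tanh(\beta g')]}{E[\tanh^2(\beta g)]}=\sum_{p\ \mathrm{odd}}c_pq^p. \tag{4.1}
$$

Here $c_p\ge0$, $\sum c_p=1$, and $c_1=1/(1+\chi(\beta))$. A gaussian field with covariance $\Gamma(\omega\cdot\omega')$ is a spherical spin glass. The next two theorems rest on the known formulas for its ground state and free energy (Crisanti & Sommers, 1992; Talagrand, 2006; Chen, 2013; Chen & Sen, 2017).

**4.1 Maximum Likelihood Estimator.** Define

$$
Q(\Gamma)=\inf_A\frac12\left\{\Gamma'(0)A(0)+\int_0^1\Big(\Gamma''(q)A(q)+\frac1{A(q)}\Big)dq\right\}, \tag{4.2}
$$

where $A$ ranges over the positive, continuous, nonincreasing concave functions on $[0,1]$.

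**Theorem 3.** *As $d\to\infty$, the MLE satisfies*

$$
\lim_{n\to\infty}nE_{gen}=-\lim_{n\to\infty}nE_{train}=\frac d2\big(Q(\Gamma)^2+o(1)\big). \tag{4.3}
$$

*If $\Gamma''(1)\le\Gamma'(1)$, and in particular if $\beta^2\le5/4$, then*

$$
Q(\Gamma)^2=\frac{\beta^2E[\operatorname{sech}^4(\beta g)]}{E[\tanh^2(\beta g)]}>1. \tag{4.4}
$$

**4.2 Jeffreys' Prior.** The Fisher information is proportional to $v^2$ in each of the $d-1$ angular directions, so Jeffreys' prior is $|v|^{d-1}dv\,d\omega$. (The exponent $d$ and the value $(d+1)/2n$ in Amari et al. correspond to a sphere of dimension $d$.)

**Theorem 4.** *For every $\beta>0$, the equation*

$$
\frac{\Gamma'(q)}{\Gamma(q)}=\frac{q}{(1-q)^2} \tag{4.5}
$$

*has a unique root $q_*\in(0,1)$. Under Jeffreys' prior, as $d\to\infty$,*

$$
\lim_{n\to\infty}nE_{gen}=\frac d2,\qquad \lim_{n\to\infty}nE_{train}=-d\left(\frac1{\Gamma(q_*)}-\frac32+o(1)\right). \tag{4.6}
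$$

For a linear unit, $\Gamma(q)=q$, and equations 4.3 and 4.6 reduce to the regular values $\pm d/2$.

## 5 Conclusion

We have found how all the errors in theorems 2, 8, and 10 of Amari et al. (2006) depend on a large input dimension. Under smooth priors, the result extends to every width $k\le(1-\delta)d$, where the singular fluctuation is of order $\sqrt{kd}$.

The analysis assumes the zero teacher and gaussian inputs, and it takes $n\to\infty$ before $d\to\infty$. It does not cover widths near or above $d$. The MLE and Jeffreys' prior for several hidden units also remain to be studied.

## Appendix: Proofs of Theorems

We use standard inequalities from Boucheron, Lugosi, and Massart (2013) and Vershynin (2018). In particular, gaussian concentration states that a $K$-Lipschitz function $F$ of independent standard gaussians satisfies $\log Ee^{s(F-EF)}\le s^2K^2/2$.

**Preliminaries.** For $u>0$, $\varphi_r(u)$ increases and $\varphi_r(u)/u$ decreases. Write $\varphi=\varphi_r(|g|)$, so that $E[|g|\varphi]=1$. Apply Chebyshev's association inequality, first under the law weighted by $|g|$ and then under the original law. This gives

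$$
E\varphi^2\le \frac{E\varphi}{E|g|}\le\frac1{(E|g|)^2}=\frac\pi2,
$$

which is the bound in equation 2.5.

Since $h(r)=rE[\operatorname{sech}^2(rg)]$, we have

$$
\varphi_r(u)=\frac{\int_0^u\operatorname{sech}^2(rs)\,ds}{E[\operatorname{sech}^2(rg)]}.
$$

Hence $\operatorname{sech}^2(Bu)\le\varphi_r'(u)\le C$. Also, $\varphi_r(\omega\cdot x)$ is Lipschitz in $(r,\omega)\in[0,B]\times S^{d-1}$ with constant $C(1+|x|^2)$.

Put

$$
\|f\|_n^2=\frac1n\sum_j f(x_j)^2,\qquad Y_n(f)=\frac1{\sqrt n}\sum_jy_jf(x_j),\qquad \Lambda_n=1+\frac1n\sum_j|x_j|^4.
$$

Given the inputs, $Y_n(f)$ is centered gaussian with variance $\|f\|_n^2$. Every moment of $\Lambda_n$ is bounded in $n$.

Let $\sigma_n^2$ be the least eigenvalue of $n^{-1}\sum_j\operatorname{sech}^4(B|x_j|)x_jx_j^T$. The mean value theorem gives

$$
\|\varphi_r(\omega\cdot x)-\varphi_r(\omega'\cdot x)\|_n\ge\sigma_n|\omega-\omega'|. \tag{A.1}
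$$

For each $N$, $E\sigma_n^{-N}$ is bounded for all large $n$. To see this, first take one large $n_0$. The variables $\cosh(B|x_j|)$ have all moments, and the least eigenvalue of a Wishart matrix has negative moments of every order below $(n_0-d+1)/2$. The Cauchy-Schwarz inequality gives $E\sigma_{n_0}^{-N}<\infty$. For $n\ge n_0$, split the sample into blocks of size $n_0$. By concavity of the least eigenvalue, $\sigma_n^2$ is at least half the average of the block values, and Jensen's inequality gives the claim.

We allow $n=\infty$, in which case sample averages are replaced by expectations and $Y_n$ by $Y$.

### Proof of Theorem 1

Constants in this proof may depend on $d$, $k$, and the prior. Put $L_n(f)=\exp\{Y_n(f)-\|f\|_n^2/2\}$. The posterior $\langle\cdot\rangle_n$ has density $\pi(v)L_n(f)/Z_n$ with respect to $da\prod\tilde\mu(dr_i)d\omega_i$, where $v_i=a_i/(\sqrt n\,h(r_i))$.

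*Step 1: Moments.* We show that for some $n_0$,

$$
\sup_{n_0\le n\le\infty}E\langle|a|^{48}\rangle_n<\infty. \tag{A.2}
$$

Let $R$ be large and put $\varrho=R^{1/d}$. Let $I_R$ be the integral of $\pi L_n$ over the shell $R\le|a|<2R$. Condition on the inputs.

In the shell, some $|a_i|\ge R/\sqrt k$. Fix all variables except this $\omega_i$. By equation A.1, the values of $\omega_i$ with $\|f\|_n\le\varrho$ form a set of diameter at most $C\varrho/(\sigma_nR)$. Since $EL_n(f)=1$, this part of the shell contributes at most $C\sigma_n^{1-d}R^{k-d+2}$ to $EI_R$.

Cover the rest of the shell by at most $(C\Lambda_nR)^C$ balls of radius $1$ in $\|\cdot\|_n$, with centers $f_l$ satisfying $\|f_l\|_n\ge\varrho-1$. Let $T_R$ be the event that $Y_n(f_l)>\|f_l\|_n^2/2$ for some $l$. Its conditional probability is at most $(C\Lambda_nR)^Ce^{-(\varrho-1)^2/8}$.

Let $f$ be in the $l$th ball. Under the law weighted by $L_n(f)$, the variable $Y_n(f_l)/\|f_l\|_n$ is gaussian with variance $1$ and mean at least $\|f_l\|_n-1$. Hence $E[L_n(f)1_{T_R^c}]\le e^{-(\varrho-3)^2/8}$. Averaging over the inputs gives

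$$
P(T_R)+E[I_R1_{T_R^c}]\le CR^{-98}.
$$

Summing over dyadic $R$ and using the Borel-Cantelli lemma shows that $Z_n<\infty$ almost surely.

Choose $r_0>0$ with $\tilde\mu([r_0,B])>0$. On the set where $|a|\le1/\Lambda_n$ and all $r_i\ge r_0$, we have $\|f\|_n\le C$, and $\pi(v)\ge\pi(0)/2$ for large $n$. Given the inputs, $EL_n(f)^{-1}=e^{\|f\|_n^2}$. Jensen's inequality on this set yields $EZ_n^{-1}\le CE\Lambda_n^k\le C$. Since $I_R/Z_n\le1$,

$$
E[I_R/Z_n]\le P(T_R)+E\big[(I_R1_{T_R^c}/Z_n)^{1/2}\big]\le CR^{-49}.
$$

This proves equation A.2.

*Step 2: Expansion.* We have $\hat p(y|x)/p_0(y|x)=\langle e^\ell\rangle_n$, where

$$
\ell=\frac{yf(x)}{\sqrt n}-\frac{f(x)^2}{2n}\le\frac{y^2}2.
$$

Put $s=\langle|\ell|^3\rangle_n^{1/3}$ and $\mathcal R=\log\langle e^\ell\rangle_n-\langle\ell\rangle_n-\frac12\operatorname{Var}_n\ell$, where $\operatorname{Var}_n$ is the posterior variance.

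If $e^{y^2/2}s^3\le10^{-3}$, Taylor's formula gives $|\mathcal R|\le Ce^{y^2/2}s^3$. In every case, $\langle\ell\rangle_n\le\log\langle e^\ell\rangle_n\le y^2/2$. Together these give

$$
|\mathcal R|\le C(e^{y^2/2}s^3)^{3/4}(1+y^2+s^2).
$$

Moreover, $s\le Cn^{-1/2}(1+y^2+|x|^2)\langle(1+|a|)^6\rangle_n^{1/3}$. Apply Hölder's inequality with exponent $5/4$ on the factors involving $(x,y)$ and exponent $5$ on the posterior factor. The latter requires a moment of $|a|$ of order $85/2$, which equation A.2 supplies. Thus $E|\mathcal R|=O(n^{-9/8})$.

No independence between $(x,y)$ and $D$ was used. For both new and training examples, we therefore have, with an error measured in $L^1$,

$$
\log\frac{\hat p}{p_0}=\frac{y\langle f(x)\rangle_n}{\sqrt n}-\frac{\langle f(x)^2\rangle_n}{2n}+\frac{y^2\operatorname{Var}_nf(x)}{2n}+O(n^{-9/8}).
$$

Consequently,

$$
\begin{aligned}
nE_{gen}&=\tfrac12E\|\langle f\rangle_n\|^2+o(1),\\
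-nE_{train}&=E\Big[\langle Y_n(f)\rangle_n-\tfrac12\langle\|f\|_n^2\rangle_n+\frac1{2n}\sum_jy_j^2\operatorname{Var}_nf(x_j)\Big]+o(1).
\end{aligned} \tag{A.3}
$$

*Step 3: The limit.* Gaussian integration by parts gives, for $n_0\le n\le\infty$,

$$
E\langle Y_n(f)\rangle_n=E\big[\langle\|f\|_n^2\rangle_n-\|\langle f\rangle_n\|_n^2\big]. \tag{A.4}
$$

It is justified by restricting to $|a|\le R$ and then using equation A.2.

The class of units is Lipschitz in a compact finite-dimensional parameter. Hence $Y_n$ converges in law to $Y$ in the space of continuous functions of $(r,\omega)$ (van der Vaart, 1998, example 19.7). The empirical inner products of units converge uniformly, with or without the weights $y_j^2$. Also $\pi(v)\to\pi(0)$ pointwise and boundedly.

Substitute equation A.4 in equation A.3. All terms then converge in law when the posterior is restricted to $|a|\le R$. Equation A.2 removes the restriction and gives uniform integrability. With $V=E\langle\|f\|^2\rangle$ and $V_0=E\|\langle f\rangle\|^2$, we obtain

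$$
nE_{gen}\to V_0/2,\qquad nE_{train}\to 3V_0/2-V.
$$

For almost every choice of the $r_i$ and $\omega_i$, the units are linearly independent. Given these variables, $a$ is gaussian under equation 2.7, and completing the square shows that $\|f\|^2-Y(f)$ has conditional mean $k$. Equation A.4 with $n=\infty$ now gives $V_0=k$. ∎

### Proof of Theorem 2

Here $c,C>0$ depend only on $\delta$, and $d$ is large. We write $A\lesssim A'$ for $A\le C(\log d)^CA'$. Put $t_0=\sqrt{k/d}\le1-\delta/2$.

Decompose $f=m\cdot x+f_\perp$, where $m=\sum a_i\omega_i$. Then

$$
\|f\|^2=|m|^2+\|f_\perp\|^2,\qquad Y(f)=z\cdot m+X(f_\perp),
$$

where $z\sim N(0,I_d)$ is independent of the field $X$. By equation 2.5,

$$
(f_\perp,f'_\perp)=\sum_{i,j}a_ia_j'\eta_{ij},\qquad |\eta_{ij}|\le|\omega_i\cdot\omega_j'|^3, \tag{A.5}
$$

and $\eta_{ii}=\chi(r_i)$ when the two parameter points coincide.

Let $U=(u_1,\dots,u_k)$ have independent $N(0,I_d/d)$ columns, and denote its law by $P(dU)$. Put $\omega_i=u_i/|u_i|$ and $a_i=b_i|u_i|$. The image of $db\,P(dU)$ is a constant multiple of $da\prod d\omega_i$. We may therefore use $db\,P(dU)\prod\tilde\mu(dr_i)$ as the base measure in equation 2.7. In these variables $m=Ub$.

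Given $z$, let $\rho$ be the probability with density proportional to $e^{z\cdot m-|m|^2/2}$ with respect to this base measure. Then

$$
\langle F\rangle=\frac{E_\rho[LF]}{M},\qquad L=e^{X(f_\perp)-\|f_\perp\|^2/2},\qquad M=E_\rho L. \tag{A.6}
$$

The law $\rho$ is explicit. Put $t=|b|^2/(d+|b|^2)$ and $e=b/|b|$. Under $P$, $Ub\sim N(0,|b|^2I_d/d)$. Integrating out $U$ shows that $t,e,r_1,\dots,r_k$ are independent under $\rho$, that $e$ is uniform on $S^{k-1}$, that $r_i\sim\tilde\mu$, and that $t$ has density proportional to

$$
t^{k/2-1}(1-t)^{(d-k)/2-1}\exp(t|z|^2/2),\qquad 0<t<1. \tag{A.7}
$$

Given these variables, $m\sim N(tz,tI_d)$, and the restriction of $U$ to $e^\perp$ keeps its original law. Thus there is an independent standard gaussian $d\times k$ matrix $G=(G_1,\dots,G_k)$ such that

$$
u_i=\frac{G_i+e_i\xi}{\sqrt d},\qquad \xi=\sqrt{t(1-t)}\,z-(1-\sqrt{1-t})\,Ge,\qquad m=tz+\sqrt t\,Ge. \tag{A.8}
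$$

Put $\gamma=(|z|^2-d)/\sqrt{2d}$, and call $z$ *typical* if $|\gamma|\le\log d$. This fails with probability at most $2e^{-c\log^2d}$. If $z$ is typical and $\|G\|_{op}\le3\sqrt d$, then

$$
|\xi|\le5\sqrt{td},\qquad\|U\|_{op}\le8. \tag{A.9}
$$

We need three lemmas.

**Lemma 1.** *With $\tau=\sqrt d\,(t-t_0)$, we have $\log E_\rho\exp(c\tau^2)\le C(1+\gamma^2)$.*

*Proof.* First let $\gamma=0$ and $k\ge2$. The logarithm of expression A.7 has second derivative at most $-\delta d/3$. Its mode $t_*$ is the positive root of $dt^2=k-2+4t$, so $|t_*-t_0|\le C/\sqrt d$.

The density of $|t-t_*|$ at $s$ is therefore $\exp(-\delta ds^2/6)$ times a nonincreasing function. It follows that $E_\rho\exp(\delta d(t-t_*)^2/12)\le\sqrt2$, and hence $E_\rho\exp(2c\tau^2)\le C$ for small $c$.

For $k=1$, $t$ is stochastically smaller than for $k=2$, because the ratio of the densities is monotone. Since $\tau^2\le2dt^2+2$, the same bound holds.

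For general $\gamma$, the density is tilted by $\exp(\gamma\tau/\sqrt2)$. The normalizer is at least $e^{-C|\gamma|}$ by Jensen's inequality, and $\gamma\tau/\sqrt2\le c\tau^2+C\gamma^2$. ∎

The next lemma is the central estimate. It says that the nonlinear part of the field carries little information.

**Lemma 2.** *Fix $\epsilon>0$. For large $d$ and every typical $z$,*

$$
-E_X\log M\le kd^{-1/5},\qquad P_X(M\le e^{-\epsilon d})\le e^{-\sqrt d}.
$$

*Proof.* Let $\mathcal G$ be the event that

$$
|\tau|\le\log^2d,\qquad \max_ie_i^2\le\frac{\log^2d}{k}, \tag{A.10}
$$

and

$$
\|G\|_{op}\le3\sqrt d,\qquad \min_i|G_i|\ge\tfrac34\sqrt d,\qquad \max_i|z\cdot G_i|\le\sqrt d\log d.
$$

Lemma 1, the bound $P(|e_i|>s)\le2\exp(-ks^2/2)$, and gaussian tail bounds give $\rho(\mathcal G)\ge1-1/d$.

On $\mathcal G$ we have $t\lesssim t_0$ and $t\le1-\delta/4$. Equations A.8 and A.9, together with $b_i^2=e_i^2dt/(1-t)$, give

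$$
\tfrac12\le|u_i|\le8,\qquad a_i^2\lesssim\sqrt{d/k},\qquad |z\cdot u_i|\lesssim(d/k)^{1/4}. \tag{A.11}
$$

Also $\sum_j|\omega_i\cdot\omega_j|^3\le4\|U\|_{op}^2$. The norm of a symmetric matrix is at most its largest absolute row sum, so on $\mathcal G$,

$$
\|f_\perp\|^2\le C|a|^2\le s_0^2
$$

for a deterministic number $s_0^2\lesssim\sqrt{kd}$.

Let $M'=E_\rho[L\mid\mathcal G]$, so that $E_XM'=1$. The second moment $E_XM'^2$ is the mean of $\exp\{(f_\perp,f_\perp')\}$ over two independent draws from $\rho(\cdot\mid\mathcal G)$. For such draws, equations A.5 and A.11 give

$$
(f_\perp,f_\perp')\le KS^3,\qquad S=\Big(\sum_{i,j}|u_i\cdot u_j'|^3\Big)^{1/3},
$$

with a deterministic $K\lesssim\sqrt{d/k}$.

Fix the primed draw in $\mathcal G$, fix $(t,e)$ satisfying equation A.10, and let $G$ be unrestricted. Then $u_i\cdot u_j'$ is gaussian with variance at most $64/d$. Its mean has absolute value at most

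$$
|e_i|\sqrt{t/d}\,|z\cdot u_j'|\lesssim(kd)^{-1/2}.
$$

Hence $(ES)^3\le ES^3\lesssim k^2d^{-3/2}$. Furthermore, $S$ is $8/\sqrt d$-Lipschitz in $G$, so $\Delta=(S-ES)_+$ satisfies $P(\Delta>s)\le\exp(-ds^2/128)$.

On $\mathcal G$, the $k\times k$ matrix $U^TU'$ has norm at most $64$. Thus $\Delta^3\le S^3\le Ck$, and

$$
4K\Delta^3\le CKk^{1/3}\Delta^2\le d\Delta^2/256.
$$

Using $\exp(u)\le1+u\exp(u)$, we find

$$
E[1_{\mathcal G}\exp(4K\Delta^3)]\le1+4KE[\Delta^3\exp(d\Delta^2/256)]\le1+CKd^{-3/2}.
$$

Since $S^3\le4(ES)^3+4\Delta^3$ and $\rho(\mathcal G)\ge1-1/d$, it follows that

$$
\log E_XM'^2\lesssim k^{3/2}/d. \tag{A.12}
$$

The function $\psi(s)=\log E_XM'^s$ is convex, with $\psi(1)=0$ and $\psi(2)\ge0$. Hence $\psi(s)\ge-\psi(2)$ for $0<s<1$.

On the other hand, $\log M'$ is $s_0$-Lipschitz in the gaussian coordinates of $X$, because its gradient is an average of $f_\perp$ over $\mathcal G$. Hence $\psi(s)\le sE_X\log M'+s^2s_0^2/2$. Taking $s=k^{1/2}d^{-3/4}$ gives

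$$
-E_X\log M'\le\psi(2)/s+ss_0^2/2\lesssim kd^{-1/4}.
$$

Since $M\ge(1-1/d)M'$, the first claim follows. The second follows from gaussian concentration of $\log M'$, because $s_0^2\lesssim d$. ∎

For typical $z$, let $\bar\rho$ be the posterior averaged over $X$. For bounded $F$, equation A.6 gives $\langle F\rangle\le\log E_\rho[L\exp F]-\log M$. We average over $X$, using Jensen's inequality and $E_XL=1$, and obtain

$$
E_{\bar\rho}F\le\log E_\rho\exp F+kd^{-1/5}. \tag{A.13}
$$

By the variational formula for relative entropy, $KL(\bar\rho\,\|\,\rho)\le kd^{-1/5}$.

Similarly, $\langle1_{\mathcal B}\rangle\le1\{M\le e^{-\epsilon d/2}\}+e^{\epsilon d/2}E_\rho[L1_{\mathcal B}]$ for any event $\mathcal B$. For fixed $\epsilon>0$ and large $d$, lemma 2 therefore gives

$$
\rho(\mathcal B)\le e^{-\epsilon d}\quad\Longrightarrow\quad\bar\rho(\mathcal B)\le2e^{-\sqrt d}. \tag{A.14}
$$

The last lemma allows us to discard such events.

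**Lemma 3.** $E\langle\|f\|^4\rangle\le d^C$.

*Proof.* Let $N=\lfloor\delta d/5\rfloor$, so that $k+4N\le d-1$. Let $J$ and $Z$ be the integrals of $\|f\|^{4N}e^{Y(f)-\|f\|^2/2}$ and $e^{Y(f)-\|f\|^2/2}$ against the base measure. Then $\langle\|f\|^4\rangle\le(J/Z)^{1/N}$.

We have $\|f\|\le2|b|\,\|U\|_F$, where $\|\cdot\|_F$ is the Frobenius norm, and $z\cdot m-|m|^2/2\le|z|^2-|m|^2/4$. Under $P$, the weight $\exp(-|Ub|^2/4)$ has mean $(1+|b|^2/2d)^{-d/2}$, and tilting by it only contracts $Ue$. Since $E_P\|U\|_F^{4N}\le(2d)^{2N}$,

$$
E_XJ\le e^{|z|^2}(8d)^{2N}\int|b|^{4N}\Big(1+\frac{|b|^2}{2d}\Big)^{-d/2}db\le e^{|z|^2}d^{Cd}.
$$

The set where $|b|\le1/d$ and $\|U\|_F^2\le2d$ has base measure at least $d^{-Cd}$, and $\|f\|\le1$ on it. Jensen's inequality on this set gives $EZ^{-1}\le d^{Cd}$. The Cauchy-Schwarz and Jensen inequalities now yield

$$
E(J/Z)^{1/N}\le d^C\big(Ee^{2|z|^2/N}\big)^{1/2}=d^C(1-4/N)^{-d/4}.
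$$

The last factor is bounded. ∎

*Reduction to one variable.* Fix a small $\epsilon>0$. Let $\mathcal B$ be the event that at least one of the following fails:

$$
t\le1-\delta/4,\qquad t\max_ie_i^2\le\epsilon^2,\qquad\|G\|_{op}\le3\sqrt d,
$$

$$
\max_{i,j}|G_i\cdot G_j-d\,1_{i=j}|\le\epsilon d,\qquad\big||Ge|^2-d\big|\le\epsilon d,\qquad|z\cdot Ge|\le\epsilon d.
$$

For typical $z$, $\rho(\mathcal B)$ is exponentially small in $d$. For the first condition this follows from lemma 1, and for the last four from gaussian tail bounds. For the second, use lemma 1 if $t_0\le\epsilon^2/2$. Otherwise $k\ge\epsilon^4d/4$, and the tail bound for $e_i$ applies.

Outside $\mathcal B$, equations A.8 and A.9 give

$$
|m|^2=d\,(t^2+t+O(\epsilon t)),\qquad u_i\cdot u_j=1_{i=j}+O(\epsilon).
$$

Hence $a_i^2=b_i^2(1+O(\epsilon))$, and $\sum_{j\ne i}|\omega_i\cdot\omega_j|^3\le C\epsilon\|U\|_{op}^2=O(\epsilon)$. By equation A.5,

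$$
\|f_\perp\|^2=|b|^2(\chi_e+O(\epsilon)),\qquad \chi_e=\sum_ie_i^2\chi(r_i).
$$

Put $\hat t=\min(t,1-\delta/4)$ and

$$
\Psi=\hat t^{\,2}+\hat t+\frac{\chi_e\hat t}{1-\hat t}.
$$

We have shown that $\|f\|^2=(1+O(\epsilon))\,d\,\Psi$ outside $\mathcal B$.

By equation A.14, lemma 3, and the Cauchy-Schwarz inequality, the event $\mathcal B$ and the atypical $z$ contribute $o(1)$. Write $E'$ for the expectation over $z$ restricted to typical values. Since $\epsilon$ is arbitrary,

$$
E\langle\|f\|^2\rangle=(1+o(1))\,d\,E'E_{\bar\rho}\Psi+o(1). \tag{A.15}
$$

Also, equation A.13 with $F=c\tau^2$ and lemma 1 give

$$
E'E_{\bar\rho}\tau^2\le C(1+kd^{-1/5}). \tag{A.16}
$$

To prove uniform convergence, it suffices to treat sequences along which $k\to\infty$ or $k$ is constant. The prior may vary along the sequence.

*Case I: $k\to\infty$.* Equation A.16 gives $E'E_{\bar\rho}|t-t_0|=o(t_0)$.

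Represent $e$ as a normalized gaussian vector. Bernstein's inequality gives $\rho(|\chi_e-\bar\chi|>\epsilon)\le3\exp(-c\epsilon^2k)$. Apply equation A.13 with $F$ equal to $c\epsilon^2k$ times the indicator of this event. Its $\bar\rho$-probability is at most $(\log4+kd^{-1/5})/(c\epsilon^2k)$, which tends to $0$. Therefore

$$
E'E_{\bar\rho}\Psi=t_0^2+t_0+\frac{\bar\chi t_0}{1-t_0}+o(t_0).
$$

Since $dt_0^2=k$, equations 3.1 and A.15 give equation 3.3 with $\sqrt k$ in place of $\kappa_k$.

It remains to compare these two constants. Let $\bar s$ be the ratio in equation 3.2. It is the mean of the density proportional to $s^{k/2-1}e^{gs-s^2/2}$. Integration by parts shows that the second moment is $k/2+g\bar s$. For $k\ge3$, the logarithm of this density has second derivative at most $-1$, so its variance is at most $1$. Thus $\bar s^2-g\bar s\in[k/2-1,k/2]$, and $|\bar s-\sqrt{k/2}|\le|g|+1$. This gives $\kappa_k=\sqrt k+O(1)$.

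*Case II: $k$ is constant.* By Pinsker's inequality, the total variation distance between $\bar\rho$ and $\rho$ tends to $0$, uniformly in typical $z$. By lemma 1 and equation A.16, $\sqrt d\,t$ has bounded second moment under both laws, after averaging over typical $z$. Since $\Psi=(1+\chi_e)t+O(t^2)$, and $\chi_e$ is independent of $t$ under $\rho$,

$$
\sqrt d\,E'E_{\bar\rho}\Psi=(1+\bar\chi)\,E'E_\rho[\sqrt d\,t]+o(1).
$$

Put $s=t\sqrt{d/2}$. By expression A.7, its density is proportional to

$$
s^{k/2-1}e^{\gamma s}\cdot(1-t)^{(d-k)/2-1}e^{td/2}.
$$

The product of the last two factors tends to $e^{-s^2/2}$ and is at most $e^{k/2+1-s^2/4}$. Hence $E_\rho s$ converges, locally uniformly in $\gamma$, to the ratio in equation 3.2 with $g=\gamma$.

Finally, $\gamma$ converges in law to $g$, and lemma 1 gives uniform integrability. Thus $E'E_\rho[\sqrt d\,t]\to\kappa_k$. Equations 3.1 and A.15 give equation 3.3. ∎

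### Proof of Theorem 3

In this proof and the next, we rescale the unit to have norm $1$. Then $\|f\|^2=a^2$ and $Y(f)=aY(\omega)$, where $Y(\omega)$ has covariance $\Gamma(\omega\cdot\omega')$ and is odd in $\omega$.

Let $A_n(\omega)$ be the squared empirical norm of the unit. The MLE $\hat\omega$ maximizes $Y_n^2/A_n$, and

$$
nE_{train}=-\frac12E\frac{Y_n(\hat\omega)^2}{A_n(\hat\omega)},\qquad nE_{gen}=\frac12E\frac{Y_n(\hat\omega)^2}{A_n(\hat\omega)^2}.
$$

Here $A_n\to1$ uniformly. Equation A.1 with $\omega'=-\omega$ gives $A_n\ge2\sigma_n^2/\pi$. Given the inputs, $Y_n$ is gaussian with increments of standard deviation at most $C\Lambda_n|\omega-\omega'|$, so all moments of $\max|Y_n|$ are bounded. Uniform integrability follows, and both $nE_{gen}$ and $-nE_{train}$ tend to $\frac12E\max Y^2$. This recovers theorem 2 of Amari et al.

We use the following results of Chen and Sen (2017, theorem 1 and proposition 1), with the external field written as a linear term as in Huang and Sellke (2023, theorem 2.1). If $\Gamma$ is a polynomial with nonnegative coefficients and $\Gamma(0)=0$, then $\max Y/\sqrt d\to Q(\Gamma)$ in probability. If also $\Gamma''(1)\le\Gamma'(1)$, then $Q(\Gamma)^2=\Gamma'(1)$.

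Let $\Gamma_P$ be the truncation of our $\Gamma$ at degree $P$, and let $Y_P$ be the corresponding part of $Y$. Put $\epsilon_P=\sum_{p>P}pc_p$. This tends to $0$, because $\Gamma'(1)=\sum pc_p$ equals the finite ratio in equation 4.4. The increments of $Y-Y_P$ have variance at most $\epsilon_P|\omega-\omega'|^2$. Oddness and the Sudakov-Fernique inequality give

$$
E\max|Y-Y_P|\le\sqrt{d\epsilon_P}. \tag{A.17}
$$

Clearly $Q(\Gamma_P)\le Q(\Gamma)<\infty$. A near minimizer $A$ for $\Gamma_P$ has $c_1A(0)\le2Q(\Gamma)+1$, so $Q(\Gamma)\le Q(\Gamma_P)+C\epsilon_P$. Hence $\max Y/\sqrt d\to Q(\Gamma)$ in probability. The variance of $\max Y$ is at most $1$, so the convergence holds in $L^2$. This proves equation 4.3.

The condition $\Gamma''(1)\le\Gamma'(1)$ reads $\sum_{p\ge3}p(p-2)c_p\le c_1$, and every $\Gamma_P$ inherits it. It therefore gives $Q(\Gamma)^2=\sum pc_p>1$.

By the Hermite expansion of the derivatives, the same condition can be written as

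$$
4\beta^2E[\operatorname{sech}^4(\beta g)\tanh^2(\beta g)]\le E[\operatorname{sech}^4(\beta g)].
$$

The mean of $\tanh^2u$ under the density proportional to $\operatorname{sech}^4u$ is $1/5$. Multiplying that density by a centered gaussian factor lowers this mean. Thus $\beta^2\le5/4$ suffices. ∎

### Proof of Theorem 4

The proof of theorem 1 applies to the base measure $|a|^{d-1}da\,d\omega$, for $d\ge2$, with two changes.

First, $\|f\|_n\ge c\sigma_n|a|$. The part of the shell with $\|f\|_n\le\varrho$ is therefore empty unless $\sigma_n\le C\varrho/R$. For any prescribed $N$, this has probability $O(R^{-N})$ uniformly in large $n$. The additional weight is polynomial, so equation A.2 still holds.

Second, integration by parts in $a$ now gives

$$
\langle a^2-aY(\omega)\rangle=d. \tag{A.18}
$$

Hence $nE_{gen}\to d/2$ and $nE_{train}\to3d/2-E\langle a^2\rangle$. We must show that $E\langle a^2\rangle/d\to1/\Gamma(q_*)$.

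Put $F_d(T)=d^{-1}\log\int\exp\{\sqrt{Td}\,Y(\omega)\}\,d\omega$. For polynomial $\Gamma$, the Crisanti-Sommers formula (Talagrand, 2006; Chen, 2013; see Huang & Sellke, 2023, theorem 1.1) states that $F_d(T)\to F(T)=\inf_\zeta\mathcal P_T(\zeta)$ in probability, where

$$
\mathcal P_T(\zeta)=\frac12\int_0^1\Big\{T\Gamma'(s)\zeta(s)+\frac1{\hat\zeta(s)}-\frac1{1-s}\Big\}ds,\qquad\hat\zeta(s)=\int_s^1\zeta.
$$

Here $\zeta$ ranges over the distribution functions on $[0,1]$ that equal $1$ near $1$. The formula extends to our $\Gamma$ by equation A.17, since truncation changes $\mathcal P_T$ by at most $T\epsilon_P/2$.

Since $q\Gamma'(q)\ge\Gamma(q)$, every root of equation 4.5 is at least $1/2$. The same inequality at $q=1/2$ and the divergence of the right side at $1$ show that a root exists. Fix a root $q$, and put $T_*=1/\Gamma(q)\le2/c_1$.

For $s\ge1/2$ and odd $p\ge3$,

$$
p(p-1)s^{p-2}(1-s)^2\le0.864.
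$$

Indeed, the left side is at most $3/4$ for $p=3$, and at most $4(1-2/p)^{p-2}\le4(3/5)^3$ for $p\ge5$. Since $(1-c_1)/c_1=\chi(\beta)\le\pi/2-1$, we obtain

$$
T_*\Gamma''(s)(1-s)^2\le0.864(\pi-2)<1,\qquad s\ge1/2. \tag{A.19}
$$

Let $\zeta_*=1_{[q,1]}$, so that $\hat\zeta_*(s)=1-\max(s,q)$. Define

$$
\Phi(s)=T_*\Gamma'(s)-\int_0^s\hat\zeta_*^{-2}.
$$

Equation 4.5 gives $\Phi(q)=0$. Equation A.19 and the monotonicity of $\Gamma''$ show that $\Phi$ is nonincreasing. Thus $\zeta-\zeta_*$ and $\Phi$ have the same sign for every $\zeta$. Convexity of $u\mapsto1/u$ and Fubini's theorem give

$$
2\{\mathcal P_{T_*}(\zeta)-\mathcal P_{T_*}(\zeta_*)\}\ge\int_0^1(\zeta-\zeta_*)\Phi\,ds\ge0.
$$

Hence $F(T)\le\mathcal P_T(\zeta_*)$ for all $T$, with equality at $T_*$. Explicitly,

$$
\tfrac12\log T-\tfrac12T+F(T)\le\tfrac12\Big\{\log T-T\Gamma(q)+\frac q{1-q}+\log(1-q)\Big\}. \tag{A.20}
$$

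The right side has its unique maximum at $T_*$, so the left side does too. The left side does not involve $q$, and $\Gamma$ is strictly increasing. The root is therefore unique.

The posterior density of $s=|a|/\sqrt d$ is proportional to $s^{d-1}\exp\{d(F_d(s^2)-s^2/2)\}$. The function $s\mapsto F_d(s^2)$ vanishes at $0$ and has Lipschitz constant at most $\max|Y|/\sqrt d$, which is bounded in probability. Its convergence is therefore locally uniform, and the regions of very small and very large $s$ are exponentially negligible. Laplace's method and equation A.20 give $\langle a^2\rangle/d\to T_*$ in probability.

Finally, equation A.18 implies $\langle a^2\rangle\le2d+\max Y^2$. The variables $\max Y^2/d$ converge in $L^1$ by the proof of theorem 3. Hence $\langle a^2\rangle/d$ is uniformly integrable, and $E\langle a^2\rangle/d\to T_*$. ∎

## References

Amari, S., Park, H., & Ozeki, T. (2006). Singularities affect dynamics of learning in neuromanifolds. *Neural Computation, 18*, 1007–1065.

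Aoyagi, M., & Nagata, K. (2012). Learning coefficient of generalization error in Bayesian estimation and Vandermonde matrix-type singularity. *Neural Computation, 24*, 1569–1610.

Aoyagi, M., & Watanabe, S. (2005). Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks, 18*, 924–933.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford: Oxford University Press.

Chen, W.-K. (2013). The Aizenman-Sims-Starr scheme and Parisi formula for mixed p-spin spherical models. *Electronic Journal of Probability, 18*(94).

Chen, W.-K., & Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models. *Communications in Mathematical Physics, 350*, 129–173.

Crisanti, A., & Sommers, H.-J. (1992). The spherical p-spin interaction spin glass model: The statics. *Zeitschrift für Physik B, 87*, 341–354.

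Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Mathematics, 81*, 171–175.

Ghosal, S., Ghosh, J. K., & van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics, 28*, 500–531.

Hu, H., & Lu, Y. M. (2023). Universality laws for high-dimensional learning with random features. *IEEE Transactions on Information Theory, 69*, 1932–1964.

Huang, B., & Sellke, M. (2023). *A constructive proof of the spherical Parisi formula*. arXiv:2311.15495.

Kurumadani, Y. (2026). *Upper bounds for local learning coefficients of three-layer neural networks*. arXiv:2603.12785.

Li, Q., & Sompolinsky, H. (2021). Statistical mechanics of deep linear neural networks: The backpropagating kernel renormalization. *Physical Review X, 11*, 031059.

Plummer, S. (2026). *Thermodynamic response functions in singular Bayesian models*. arXiv:2603.05480.

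Talagrand, M. (2006). Free energy of the spherical mean field model. *Probability Theory and Related Fields, 134*, 339–382.

van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge: Cambridge University Press.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge: Cambridge University Press.

Watanabe, S. (2001). Algebraic analysis for nonidentifiable learning machines. *Neural Computation, 13*, 899–933.

Watanabe, S. (2009). *Algebraic geometry and statistical learning theory*. Cambridge: Cambridge University Press.

Watanabe, S. (2010). Equations of states in singular statistical estimation. *Neural Networks, 23*, 20–34.

Watanabe, S. (2026). *A statistical difference between single-layer learning and hierarchical learning in wide neural networks*. arXiv:2607.23397.

Watanabe, S., & Amari, S. (2003). Learning coefficients of layered models when the true distribution mismatches the singularities. *Neural Computation, 15*, 1013–1033.

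Yamada, K., & Watanabe, S. (2011). *Statistical learning theory of quasi-regular cases*. arXiv:1111.1832.
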